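\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Prec}{Prec}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{\bf MORE: Certifying Long Top-$N$ Lists on Average\\ against a Majority of Fake Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provably robust recommender system certifies how much of a top-$N$ list survives the injection of fake users. PORE, which trains a base algorithm on $s$ of the $n$ genuine users at a time, loses its certificate at roughly $n/s$ fake users. Its authors left a large \emph{fraction} of fake users as an open challenge. We show that a certificate for the \emph{average} over genuine users can survive even a fake majority, provided that lists are long and users are plentiful.

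We propose MORE. On every rating-score matrix with $m$ items, $e$ fake users who know the data and the coins of the defense change an expected fraction $O(\log(2+e/n)/\log\Lambda)$ of the genuine users' recommendations, where $\Lambda^2$ is of order $\min\{N,n/(s\log m)\}$. If genuine users rate $O(N)$ items each and $\Lambda$ is large, the Precision@$N$ of MORE falls below that of any given base algorithm by at most a small constant, fixed in advance. We prove a worst-case lower bound for all recommender systems of comparable precision. It matches this rate when $e\ge n$ and $\Lambda$ is polynomial in $n/s$. We also prove that no such guarantee is possible user by user. MORE takes exponential time for a general base algorithm, and polynomial time when it competes with low-rank recommendations. Our results are asymptotic.
\end{abstract}

\section{Introduction}

A recommender system learns from rating scores that anyone can submit. In a \emph{data poisoning attack}, an attacker registers fake users and picks their scores so as to alter the top-$N$ lists shown to genuine users. Accounts are cheap, so fake users need not be a minority.

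Jia, Liu, Hu, and Gong~\cite{pore} introduced the \emph{certified intersection size} $r$, the number of recommended items that provably survive every attack with $e$ fake users. Their framework PORE trains an arbitrary base algorithm on random sets of $s$ users and lets the resulting models vote. Its certificate rests on those sets that contain no fake user. With $n$ genuine users, it is zero once $(1+e/n)^{s-1}\ge N+1$, which for $s\gg\ln N$ happens at about $(n/s)\ln N$ fake users.\footnote{In Theorem~1 of~\cite{pore}, item probabilities are at most $s/n$, while the right-hand side of the constraint is at least $\frac{s}{nN}((1+e/n)^{s-1}-1)$.} Node-aware bi-smoothing~\cite{lai} improves on PORE experimentally, but it also depends on the chance of discarding the whole attack. Jia et al.\ name a non-trivial certificate for a large fraction of fake users, such as 49\%, as an open challenge.

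Other work keeps predictions \emph{accurate} under a dishonest majority~\cite{svc,christiano}. Accuracy does not imply a certificate. Many different lists can be equally accurate, and the attacker may be able to choose among them.

\para{Our work}
PORE lets each genuine user face a separate worst-case attack. We prove that, under this convention, $O(n/s)$ fake users can defeat every defense in the worst case. An untargeted attacker, however, must use the same fake users against everybody. We therefore certify the average intersection size $\bar r$ under the worst single attack, and we find that it degrades only logarithmically in the number of fake users.

Our framework MORE (Majority-rObust REcommender) guarantees, on every rating-score matrix,
\begin{equation}\label{eq:law}
1-\frac{\E\bar r}{N}\le C\,\frac{\ln(2+e/n)}{\ln\Lambda}.
\end{equation}
The expectation is over the coins of MORE, which the attacker sees. For a base algorithm trained on $s$ users and $m$ items, $\Lambda^2$ is of order $\min\{N,n/(s\ln m)\}$. The constant $C$ is polynomial in $1/\lambda$ and $L/N$, where $\lambda$ and $L$ are parameters. If each genuine user rates at most $L$ items, the Precision@$N$ of MORE is at most $4\lambda+C/\sqrt\Lambda$ below that of the base algorithm run with a $\lambda$ fraction of the training ratings withheld.

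With $\lambda$ and $L/N$ fixed and $\Lambda\to\infty$, a share of 49\% or 99\% of fake users thus changes a vanishing fraction of the recommendations. Keeping any fixed fraction below one is possible against $n\Lambda^{\Omega(1)}$ fake users.

Our contributions are the following:
\begin{itemize}
\item We design MORE and prove its certificate and its precision, with no statistical model of the ratings (Theorem~\ref{thm:main}). It competes with any base algorithm in exponential time, and with all low-rank recommendations in polynomial time (Corollaries~\ref{cor:any} and~\ref{cor:rank}).
\item We prove that the rate in~\eqref{eq:law} is optimal in the worst case, up to a constant factor, when $e\ge n$ and $\Lambda\ge(n/s)^{\Omega(1)}$. The lower bound covers all recommender systems of comparable precision, regardless of running time (Theorem~\ref{thm:lower} and Corollary~\ref{cor:law}).
\item We prove that averaging over users is necessary (Theorem~\ref{thm:peruser}).
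\end{itemize}

\section{Background}

\subsection{Recommender Systems}

\para{Rating-score matrix}
There is a set $\U$ of $n$ genuine users and there are $m$ items. Scores come from a finite domain $\mathcal R$, in which $0$ means unrated. The complete matrix of genuine ratings is arbitrary. Each rating is independently a \emph{test} rating with probability $1/4$, and a \emph{training} rating otherwise. This is the independent version of the 75/25 split in~\cite{pore}. We write $M$ for the training matrix, $\mathcal E_u$ for the test items of user $u$, and $H\in\{0,1\}^{\U\times m}$ for the indicator of the test ratings.

\para{Top-$N$ lists}
A recommender system $\T$ takes $M$ and a random seed. It gives user $u$ a set $\T(M,u)$ of $N$ items that $u$ has not rated in $M$. We assume that each genuine user has at least $N$ such items. The Precision@$N$ of $\T$ is
\[
\Prec(\T)=\frac1{nN}\sum_{u\in\U}|\T(M,u)\cap\mathcal E_u|.
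\]
A \emph{fractional list} is a point of $P=\{x\in[0,1]^m:\sum_i x_i\le N\}$. It satisfies $\|x\|^2\le N$. A matrix $Z$ with rows in $P$ has precision $\Prec(Z)=\ip HZ/(nN)$. Throughout, $\ip\cdot\cdot$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm, $\Proj$ is Euclidean projection, and $Y_u$ is row $u$ of $Y$.

\subsection{Data Poisoning Attacks}

An attack appends rows to $M$. We let $\mathcal L(M,e)$ be the set of matrices obtained by appending at most $e$ arbitrary rows. For a set of items $\mathcal I_u$, the certificate of~\cite{pore} is a lower bound on
$\min_{M'\in\mathcal L(M,e)}|\mathcal I_u\cap\T(M',u)|$.
Taking $\mathcal I_u=\T(M,u)$ certifies the list, and taking $\mathcal I_u=\mathcal E_u$ certifies its precision.

\section{Problem Formulation}

\para{Threat model}
The attacker knows all training and test ratings, the algorithm, and its seed. A fake user may rate any number of items. The defender sets its parameters before the attack, knowing $n$ but not $e$.

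\para{Collective certificate}
For a fixed seed, the \emph{collective certified intersection size} is
\[
\bar r=\min_{M'\in\mathcal L(M,e)}\ \frac1n\sum_{u\in\U}|\T(M,u)\cap\T(M',u)|.
\]
No attack can lower Precision@$N$ by more than $1-\bar r/N$.

\begin{definition}
A recommender system is \emph{$(e,\varepsilon)$-robust} if $\E\bar r\ge(1-\varepsilon)N$ for every training matrix with $n$ rows, where the expectation is over the seed.
\end{definition}

A system that ignores all other users is perfectly robust. The task is to be robust while matching the precision of a system that learns from them.

\section{Our MORE}

\subsection{Overview}

Consider a denoiser that keeps the patterns in a matrix whose strength exceeds a cutoff. Appending rows cannot weaken a pattern. It can push a weak pattern over the cutoff, so the denoiser is fragile when many genuine patterns lie just below it.

The fake rows, however, raise the available energy by a factor of only $1+e/n$. MORE averages denoisers over a long geometric sequence of cutoffs, and each pattern is within this factor of only $O(\ln(2+e/n))$ of them. Every member of the ensemble sees every fake user.

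Denoised scores need not give precise lists. MORE therefore runs a few rounds in which it corrects the scores of the items it has just recommended. It then rounds to lists with random thresholds.

\subsection{Our Ensemble Recommender System}

Fix $\lambda\in(0,1/3]$ and an integer $L\ge N$, and put $\kappa=L/N$.

\para{Validation matrix}
The seed makes each training rating a \emph{validation} rating with probability $\lambda$, and a \emph{fit} rating otherwise. The coins are independent and indexed by user and item, so an attack does not change how genuine rows are split. Row $u$ of the matrix $V$ equals $1/(3\lambda)$ on the validation items of $u$ and $0$ elsewhere. If there are more than $L$ such items, only the first $L$ are used.

\para{Gauge}
The base algorithm enters only through a measure of pattern strength. A \emph{gauge} assigns to every set $W$ of users a seminorm $g$ on $\mathbb R^{W\times m}$ that depends only on their fit ratings. We require that, for $W_0\subseteq W$,
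\begin{equation}\label{eq:gauge}
g(R|_{W_0})\le g(R),\quad\text{with equality if the rows of $R$ outside $W_0$ are zero.}
\end{equation}
The operator norm is one example. Section~\ref{sec:base} builds a gauge from any base algorithm.

A \emph{benchmark} is a matrix $Z\in P^{\U}$ with $\ip RZ\le g(R)$ for all $R$. It may be chosen using the complete genuine matrix and the set of fit ratings. It may not depend on how the other ratings divide into validation and test.

A \emph{sign matrix} $\sigma\in\mathbb R^{\U\times m}$ has independent uniform signs on a fixed set of at most $2L/\lambda$ entries per row, and zeros elsewhere. Let $\nu>0$ bound $\E g(\sigma)$ for all sign matrices and all fit ratings of $n$ users. The \emph{signal-to-noise ratio} of the gauge is
\[
\Lambda=\min\{nN/\nu,\ \sqrt N\}.
\]

\para{Ensemble over cutoffs}
Let $\mu_j=\lambda nN2^{-j}$ for $j\ge0$, and let $J=\lceil\frac12\log_2\Lambda\rceil$. For a matrix $Y$ on any set of users, define
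\[
\Pi(Y)=\frac1J\sum_{j=0}^{J-1}\Proj_{\{g\le\mu_j\}}(Y).
\]
Thus $\Pi(Y)$ is a residual with no strong pattern, and $Y-\Pi(Y)$ is the denoised matrix.

\para{Fractional lists}
Set $T=\lceil\kappa/\lambda^4\rceil$ and $Y_1=V$. For $t=1,\dots,T$, compute
\begin{equation}\label{eq:iter}
R_t=\Pi(Y_t),\qquad S_t=V-R_t,\qquad X_t=\Proj_P(S_t/\lambda),\qquad Y_{t+1}=R_t+\lambda X_t,
\end{equation}
where $\Proj_P$ acts on each row. Let $X=\frac1T\sum_{t}X_t$.

\para{Rounding}
Put $\theta=\lambda/\kappa$. The seed also contains independent thresholds $\xi_{ui}$, uniform on $[\theta,1+\theta]$. Item $i$ is \emph{marked} for $u$ if $X_{ui}>\xi_{ui}$. MORE orders the items that $u$ has not rated in training, with marked items first and otherwise by index. It recommends the first $N$.

\subsection{Deriving the Certified Intersection Size}

\para{Overview of our derivation}
The central step is a deterministic bound on how far appended rows can move the ensemble. Write $k=\lceil\log_2(1+e/n)\rceil$.

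\begin{lemma}\label{lem:key}
Let $Y'$ consist of a matrix $Y\in\mathbb R^{\U\times m}$ and at most $e$ further rows. If every row of $Y'$ has norm at most $b$, then for every gauge
\[
\big\|\Pi(Y')|_{\U}-\Pi(Y)\big\|\le b\,\min\Big\{\sqrt e,\ \frac{\sqrt{2n}\,(k+3)}J\Big\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

The proof first shows that the squared changes of the $J$ members sum to $O((k+1)nb^2)$. This alone gives a rate of $\sqrt{(k+1)/J}$. It then shows that the changes of members more than $k$ apart are nearly orthogonal, which removes the square root.

All maps in~\eqref{eq:iter} can be arranged to be nonexpansive, so the changes only add up over the rounds. Finally, an attacker who knows the thresholds could aim at entries that are barely marked or barely unmarked. We show that the attainable matrices $X$ have too little Rademacher complexity for this to help.

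\begin{theorem}\label{thm:main}
There is a number $C$, bounded by a fixed polynomial in $\kappa/\lambda$, such that the following holds for every gauge with $\Lambda\ge2$.
\begin{enumerate}
\item[(a)] For every $e$, MORE is $(e,\varepsilon)$-robust with
\[
\varepsilon=C\min\Big\{\Big(\frac en\Big)^{1/3},\ \frac{\ln(2+e/n)}{\ln\Lambda}\Big\}.
\]
\item[(b)] Suppose that each genuine user has at most $L$ ratings in the complete matrix. Without attack, for every benchmark $Z$,
\[
\E\Prec(\mathrm{MORE})\ge\E\Prec(Z)-4\lambda-C/\sqrt\Lambda .
\]
Here the expectations are over the split and the seed.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Computing the Certified Intersection Size}

A certificate for a given clean matrix and seed needs no sampling. Lemma~\ref{lem:frac} in the appendix shows that every attack moves the genuine rows of $X$ by at most $\Delta\sqrt{nN}$, where
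\begin{equation}\label{eq:Delta}
\Delta=\frac{2\kappa T}{\lambda^4}\min\Big\{\sqrt{\frac en},\ \frac{\sqrt2\,(k+3)}J\Big\}.
\end{equation}
Changing the mark of $(u,i)$ uses at least $(X_{ui}-\xi_{ui})^2$ of the squared distance, and it replaces at most one recommended item. Sort these costs, and let $K$ be the largest number of them whose sum is at most $\Delta^2nN$. Then $\bar r\ge N-K/n$ holds with certainty. Appendix~\ref{app:main} shows that $\E K/(nN)\le C\Delta^{2/3}$. The sharper logarithmic bound in Theorem~\ref{thm:main} concerns $\bar r$ itself.

\section{Evaluation}

Our evaluation is analytical. We instantiate the gauge and then compare MORE with all possible defenses.

\subsection{Base Algorithms}\label{sec:base}

\para{An arbitrary base algorithm}
A \emph{model} $f$ maps the fit ratings of a user $u$ to a set of at most $N$ items, with indicator vector $f_u$. For a finite class $\F$ of models, fixed before the data is seen, let
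\[
g(R)=\max_{f\in\F}\sum_u|\ip{R_u}{f_u}|.
\]

\begin{corollary}\label{cor:any}
This is a gauge, every $f\in\F$ is a benchmark, and one may take
$\Lambda^2=nN/(2(n+\ln|\F|))$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Given a base algorithm, fix its coins. Let $\F$ contain the model it trains on each possible matrix with $s$ rows and at most $L$ ratings per row. If the algorithm needs the querying user in its input, the model appends that user's fit ratings. Then $\ln|\F|\le sL\ln(m|\mathcal R|)$, and so
\[
\Lambda^2\ge\frac14\min\Big\{N,\ \frac{n}{\kappa s\ln(m|\mathcal R|)}\Big\}.
\]
By Theorem~\ref{thm:main}(b), MORE competes with the base algorithm trained on the fit ratings of any $s$ genuine users. Evaluating this gauge by enumerating $\F$ takes exponential time.

\para{Low-rank recommendations}
Let $R^\circ$ denote $R$ with the entries at fit ratings set to zero. For an integer $q\ge1$, let $g(R)=\sqrt{2qnL}\,\|R^\circ\|_{\rm op}$, where the factor $\sqrt{2qnL}$ is the same for all sets of users.

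\begin{corollary}\label{cor:rank}
This is a gauge, and one may take
\[
\Lambda^2=\frac{nN}{4\kappa q\,(n+2L/\lambda)\ln(n+m)}.
\]
If genuine users have at most $L$ ratings each, then $B^\circ$ is a benchmark whenever $B\in[0,1]^{\U\times m}$ has rank at most $q$ and $B^\circ\in P^\U$. MORE can be run in time polynomial in $n+e$, $m$, and $\kappa/\lambda$, with the guarantees of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

These benchmarks include every way of dividing the users into $q$ groups and giving each group one list. The rating-score matrix itself need not have low rank.

\subsection{Comparison with All Defenses}

\para{A planted instance}
Let $n=q2^\ell$ with $q,\ell\ge1$. There are $q$ topics, each topic has $N$ slots, and each slot has $16$ items, so $m=16qN$. A \emph{taste} is a string of $4N$ bits that selects one item per slot. A user has a topic and a taste, and gives score $1$ to exactly the $N$ selected items of that topic.

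In the \emph{planted distribution}, each topic has $2^\ell$ users who share one taste. The $q$ tastes are independent and uniform. Users receive distinct random identifiers from a pool of size $n+e$.

A system that knows the tastes has precision $1/4$, while blind guessing gives at most $1/16$. The fit ratings of three users per topic reveal at least $7/8$ of each taste in expectation. A base algorithm therefore needs only $s=3q$ users, and $n/q$ plays the role of $n/s$.

\begin{theorem}\label{thm:lower}
Let $e\ge n$. Every $(e,\varepsilon)$-robust recommender system with expected precision at least $1/8$ on the planted distribution satisfies
\[
\varepsilon\ge\frac1{64}\min\Big\{1,\ \frac{\lfloor\log_2(1+e/n)\rfloor}{\min\{\log_2(n/q),\,4N\}}\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In particular, both $n/q$ and $N$ must grow if $\varepsilon$ is to vanish against a fake majority. Together, the two theorems determine the optimal rate.

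\begin{corollary}\label{cor:law}
Fix $c>0$. Suppose that $N\ge(n/q)^c$, that $n/q$ is sufficiently large, and that $e\ge n$. Among systems with expected precision at least $1/8$ on the planted distribution, the best achievable $\varepsilon$ is
\[
\Theta\Big(\min\Big\{1,\ \frac{\ln(1+e/n)}{\ln(n/q)}\Big\}\Big),
\]
with constants depending only on $c$. MORE attains this rate. If $q=1$ and $N\le n$, it does so in polynomial time.
\end{corollary}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\para{Per-user certificates}
On the same instance, the certified Precision@$N$ of~\cite{pore} approaches blind guessing after $O(n/q)$ fake users, whatever the defense.

\begin{theorem}\label{thm:peruser}
Let $p\ge1$ be an integer and $e\ge(p-1)n/q$. On the planted distribution, every recommender system satisfies
\[
\E\,\frac1{nN}\sum_{u\in\U}\ \min_{M'\in\mathcal L(M,e)}|\T(M',u)\cap\mathcal E_u|\le\frac1{16}+\frac1{\sqrt p}.
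\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:peruser}.\end{proof}

\section{Related Work}

\para{Certified defenses}
The closest works are PORE~\cite{pore}, whose threat model and intersection size we adopt, and node-aware bi-smoothing~\cite{lai}, which bounds the number of ratings per fake user. Both certify individual users, and both are practical. Certifying many predictions against one shared attack goes back to Schuchardt et al.~\cite{schuchardt} and Jia et al.~\cite{knn}. Chen et al.~\cite{chen} compute collective certificates for bagging and note that they vanish once the attack can reach most base models. Recent work sharpens poisoning certificates for classifiers~\cite{mohgaonkar,rose}.

\para{Limits for a single prediction}
Gao et al.~\cite{gao}, Hanneke et al.~\cite{hanneke}, and Wang et al.~\cite{lethal} study how much poisoning one targeted prediction can tolerate. Theorem~\ref{thm:peruser} is an indistinguishability argument of their kind.

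\para{Many dishonest users}
Steinhardt, Valiant, and Charikar~\cite{svc} use a nuclear-norm program to recover good items when an honest minority roughly agrees with a true ranking. Like us, they limit the effect of fake rows on honest rows through convex duality. Christiano~\cite{christiano} bounds the online regret of any honest subset, and Qiao~\cite{qiao} bounds the sample overhead of learning with adversarial users. These are accuracy guarantees. Van Roy and Yan~\cite{vanroy} do bound how far any fraction of manipulators can distort predicted ratings. Their result concerns a particular class of linear probabilistic algorithms and a user with a long random rating history. We know of no earlier certificate of list overlap against a fake majority that retains the precision of a given base algorithm.

\para{Techniques we build on}
Telescoping energy across scales is the idea behind the strong regularity lemma~\cite{ls}. The iteration~\eqref{eq:iter} adapts the combination of multiaccuracy and calibration due to Gopalan et al.~\cite{gopalan}, with a potential argument like that of~\cite{ttv}. Shared random thresholds are a standard tool in replicable learning~\cite{ilps}. Our additions are the ensemble over cutoffs with its stability bound, its transfer to top-$N$ lists against an attacker who knows the seed, and the matching lower bound.

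\section{Discussion and Limitations}

\para{Size of the guarantees}
The constant $C$ is large, as~\eqref{eq:Delta} shows. Our bounds say nothing at $N=10$, and we report no experiments. They also weaken when genuine users rate far more than $N$ items. The benchmark in Corollary~\ref{cor:any} is a single base model trained on fit ratings, which may be less precise than PORE's vote over many models.

\para{Short lists and running time}
When $N$ is much smaller than every power of $n/s$, our bounds do not match. The upper bound then has $\ln N$ in its denominator, while the lower bound has $\min\{\ln(n/s),N\}$. We also give no efficient implementation for a black-box base algorithm.

\para{Targeted attacks}
A collective certificate limits the total number of replaced items. It does not protect a chosen user. Nor does it prevent the promotion of one item, which occupies only a $1/N$ fraction of each list.

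\section{Conclusion and Future Work}

The barrier near $n/s$ fake users is a worst-case limit of per-user certificates. For the average over users, with long lists and a fixed allowance in precision, the optimal worst-case loss of overlap against a fake majority is of order $\ln(1+e/n)/\ln(n/s)$, until it reaches a constant. An ensemble over cutoffs attains it. Future work includes practical constants, the right dependence on short lists, and efficient gauges for neural recommender systems.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

\para{Facts about the projections}
Let $Y$ be a matrix on any set of users. For every $j\ge0$, put
\[
R^j=\Proj_{\{g\le\mu_j\}}(Y),\qquad D^j=Y-R^j,\qquad c_j=\ip{D^j}{R^j}.
\]
Projection onto a closed convex set gives $\ip{D^j}{Q-R^j}\le0$ whenever $g(Q)\le\mu_j$. We use four consequences:
\begin{align}
&\|Y-Q\|^2\ge\|D^j\|^2+\|R^j-Q\|^2&&\text{if }g(Q)\le\mu_j,\label{F1}\\
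&|\ip{D^j}Q|\le c_j\,g(Q)/\mu_j&&\text{for every }Q,\label{F2}\\
&\ip{D^j_u}{R^j_u}\ge0,\text{ and hence }\|R^j_u\|\le\|Y_u\|&&\text{for every }u,\label{F3}\\
&\textstyle\sum_{j\ge0}c_j\le\|Y\|^2.\label{F4}
\end{align}
For~\eqref{F1}, expand the square. For~\eqref{F2}, apply the projection inequality to all multiples of $Q$ with gauge at most $\mu_j$. For~\eqref{F3}, apply it to $R^j$ with row $u$ set to zero, which is feasible by~\eqref{eq:gauge}. In particular, $c_j\ge0$. For~\eqref{F4}, note that $\ip{D^j}{R^{j+1}}\le c_j/2$ by~\eqref{F2}, so
\[
\|D^{j+1}\|^2=\|D^j+(R^j-R^{j+1})\|^2\ge\|D^j\|^2+c_j.
\]
Now sum over $j$ and use $\|D^j\|\le\|Y\|$.

From here on, $Y$ is the genuine matrix in the lemma, and primes denote the same objects for $Y'$. Put
\[
r_j=R'^j|_\U,\qquad d_j=D'^j|_\U,\qquad \delta_j=R^j-r_j=d_j-D^j.
\]
We must bound $\frac1J\|\sum_{j<J}\delta_j\|$. By~\eqref{F4}, we have $\sum_jc_j\le nb^2$ and $\sum_jc'_j\le2^knb^2$. By~\eqref{eq:gauge}, $g(r_j)\le\mu_j$, so~\eqref{F1} gives
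\begin{equation}\label{eq:pyth}
\|\delta_j\|^2\le\|d_j\|^2-\|D^j\|^2.
\end{equation}
Padding $Q\in\mathbb R^{\U\times m}$ with zero rows and applying~\eqref{F2} to $Y'$ gives
\begin{equation}\label{eq:dj}
|\ip{d_j}Q|\le c'_j\,g(Q)/\mu_j.
\end{equation}

\para{Total energy of the changes}
By~\eqref{F3}, $\ip{d_j}{r_j}\ge0$. Together with~\eqref{eq:dj}, this yields
\[
\|d_j\|^2\le\ip{d_j}Y=\ip{d_j}{D^{j+k}}+\ip{d_j}{R^{j+k}}
\le\tfrac12\|d_j\|^2+\tfrac12\|D^{j+k}\|^2+2^{-k}c'_j.
\]
By~\eqref{eq:pyth}, it follows that $\|\delta_j\|^2\le\|D^{j+k}\|^2-\|D^j\|^2+2^{1-k}c'_j$. Summed over $j<J$, the differences telescope to at most $k\|Y\|^2$. Hence
\begin{equation}\label{eq:energy}
\sum_{j<J}\|\delta_j\|^2\le(k+2)nb^2.
\end{equation}

\para{Near orthogonality}
Expand $\|\sum_{j<J}\delta_j\|^2$ over ordered pairs $(i,j)$. By~\eqref{eq:energy} and $2|\ip{\delta_i}{\delta_j}|\le\|\delta_i\|^2+\|\delta_j\|^2$, the pairs with $|i-j|\le k$ contribute at most $(2k+1)(k+2)nb^2$.

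For the other pairs, use $g(\delta_i)\le2\mu_i$ and $\delta_j=d_j-D^j$. Then~\eqref{F2} and~\eqref{eq:dj} give
\[
|\ip{\delta_j}{\delta_i}|\le2(c_j+c'_j)2^{j-i}.
\]
Summing over $i>j+k$ and doubling, these pairs contribute at most $4\cdot2^{-k}\sum_j(c_j+c'_j)\le8nb^2$. The total is at most $(2k^2+5k+10)nb^2\le2(k+3)^2nb^2$. This proves the second bound of the lemma.

\para{Few fake users}
Apply~\eqref{F1} to $Y'$, with $Q$ equal to $R^j$ padded by zero rows. This gives
$\|D^j\|^2+eb^2\ge\|d_j\|^2+\|\delta_j\|^2$.
Since $\|d_j\|\ge\|D^j\|$ by~\eqref{eq:pyth}, we get $\|\delta_j\|\le b\sqrt e$ for every $j$. This proves the first bound.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $x\lesssim y$ if $x\le Cy$ for some $C$ bounded by a fixed polynomial in $\kappa/\lambda$. Recall that $\Proj$ and $\mathrm{Id}-\Proj$ are both nonexpansive for a closed convex set. In particular, $\Pi$ is nonexpansive on any fixed set of users.

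We also use two standard inequalities (see~\cite[Chapter~26]{ssbd}). Let $x$ range over a fixed bounded set of vectors, and let the $\sigma_i$ be independent uniform signs. If each function $\psi_i$ is $a$-Lipschitz, the \emph{contraction} inequality states that
\begin{equation}\label{eq:contr}
\E\sup_x\sum_i\sigma_i\psi_i(x_i)\le a\,\E\sup_x\sum_i\sigma_ix_i.
\end{equation}
If the $\psi_i$ are independent random $a$-Lipschitz functions with finite means, \emph{symmetrization} followed by~\eqref{eq:contr} gives
\begin{equation}\label{eq:symm}
\E\sup_x\sum_i\big(\psi_i(x_i)-\E\psi_i(x_i)\big)\le2a\,\E\sup_x\sum_i\sigma_ix_i.
\end{equation}

\para{The iteration}
Rows of $V$ have norm at most $\sqrt L/(3\lambda)$. By~\eqref{F3}, $\Pi$ does not increase the norm of any row. Each round adds at most $\lambda\sqrt N$ to it. In every run, with or without attack, all rows of $V$, $Y_t$, and $R_t$ therefore have norm at most
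\[
\frac{\sqrt L}{3\lambda}+T\lambda\sqrt N\le b:=\frac{2\kappa\sqrt N}{\lambda^3}.
\]
With $A_t=V-Y_t$, the iteration~\eqref{eq:iter} reads
\begin{equation}\label{eq:A}
A_1=0,\qquad S_t=A_t+\big(Y_t-\Pi(Y_t)\big),\qquad A_{t+1}=S_t-\lambda X_t=S_t-\Proj_{\lambda P}(S_t).
\end{equation}

\begin{lemma}\label{lem:frac}
If $X$ comes from the clean run and $X'$ from a run with at most $e$ fake users, then $\|X'|_\U-X\|\le\Delta\sqrt{nN}$, with $\Delta$ as in~\eqref{eq:Delta}.
\end{lemma}
\begin{proof}
Let $\beta$ be the bound in Lemma~\ref{lem:key}. The two runs share the genuine rows of $V$. Comparing both $\Pi(Y'_t)|_\U$ and $\Pi(Y_t)$ with $\Pi(Y'_t|_\U)$ gives
\[
\|S'_t|_\U-S_t\|=\|\Pi(Y'_t)|_\U-\Pi(Y_t)\|\le\beta+\|Y'_t|_\U-Y_t\|=\beta+\|A'_t|_\U-A_t\|.
\]
The last map in~\eqref{eq:A} acts row by row and is nonexpansive, so $\|A'_{t+1}|_\U-A_{t+1}\|\le\|S'_t|_\U-S_t\|$. By induction, $\|S'_t|_\U-S_t\|\le t\beta$. Hence $\|X'|_\U-X\|\le T\beta/\lambda=\Delta\sqrt{nN}$.
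\end{proof}

\begin{lemma}\label{lem:rad}
Fix the genuine fit ratings. Consider all runs of~\eqref{eq:iter} with at most $e$ fake users and with any $V$ whose rows have at most $L$ nonzero entries, all equal to $1/(3\lambda)$. For every sign matrix $\sigma$,
\[
\E\sup_{\rm runs}\ip\sigma{X|_\U}\lesssim(n+e)N/\sqrt\Lambda.
\]
\end{lemma}
\begin{proof}
For a matrix $Q$ determined by the run, write $\rho(Q)=\E\sup_{\rm runs}\ip\sigma{Q|_\U}$. This quantity is subadditive in $Q$.

The matrix $Y_t-\Pi(Y_t)$ is the average of the matrices $D^j$, $j<J$, associated with $Y_t$. Pad $\sigma$ with zero rows. By~\eqref{F2} and~\eqref{F4}, the inner product of this average with $\sigma$ is at most $(n+e)b^2g(\sigma)/\mu_{J-1}$ in every run. We have $\mu_{J-1}\ge\lambda nN/\sqrt\Lambda$ and $\E g(\sigma)\le nN/\Lambda$. Therefore
\begin{equation}\label{eq:rhoS}
\rho(S_t)\le\rho(A_t)+\frac{(n+e)b^2}{\lambda\sqrt\Lambda}.
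\end{equation}

Let $\clip$ truncate a number to $[0,\lambda]$. By the optimality conditions for projecting onto $\lambda P$, we have $\lambda X_t=\clip(S_t-\Omega_t)$ entrywise, where row $u$ of $\Omega_t$ is a constant $\omega_u\ge0$. Moreover, if $\omega_u>0$, then row $u$ of $X_t$ sums to $N$. In that case at least $N$ entries in row $u$ of $S_t$ exceed $\omega_u$. Rows of $S_t$ have norm at most $2b$, so $\omega_u\le2b/\sqrt N$. Consequently,
\[
\rho(\pm\Omega_t)\le\frac{2b}{\sqrt N}\sum_{u\in\U}\E\Big|\sum_i\sigma_{ui}\Big|\le\frac{2b}{\sqrt N}\,n\sqrt{\frac{2L}\lambda}\lesssim n\sqrt N\le\frac{nN}\Lambda.
\]
Both $\clip$ and $\phi(y)=y-\clip(y)$ are $1$-Lipschitz, and $A_{t+1}=\Omega_t+\phi(S_t-\Omega_t)$. By~\eqref{eq:contr},
\[
\lambda\rho(X_t)\le\rho(S_t)+\rho(-\Omega_t),\qquad
\rho(A_{t+1})\le\rho(S_t)+\rho(\Omega_t)+\rho(-\Omega_t).
\]
Starting from $\rho(A_1)=0$ and using~\eqref{eq:rhoS} in each of the $T\lesssim1$ rounds, we obtain $\rho(X_t)\lesssim(n+e)N/\sqrt\Lambda$ for all $t$. Averaging over $t$ completes the proof.
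\end{proof}

\para{Proof of part (a)}
Fix $M$ and the validation coins. The clean matrix $X$ and the set of matrices $X'$ attainable by attacks do not depend on the thresholds. Call a genuine entry \emph{flipped} if its marks under $X$ and $X'$ differ. One flip moves at most one item in one user's order, so it replaces at most one recommended item. It thus suffices to bound
\[
\varepsilon_0=\frac1{nN}\,\E\max_{X'}\#\{\text{flipped entries}\}.
\]
We may assume $0<\Delta\le1$. Indeed, $\Delta=0$ means $e=0$, and if $\Delta>1$, both claimed bounds exceed $1$ for a suitable $C$.

Call an entry \emph{active} if $X_{ui}\ge\theta/2$. Each row has at most $2N/\theta=2L/\lambda$ active entries. A flip requires $|X'_{ui}-X_{ui}|\ge|\xi_{ui}-X_{ui}|$.

\emph{First bound.} Let $\tau=\theta\Delta^{2/3}/2$. By Lemma~\ref{lem:frac}, at most $\Delta^2nN/\tau^2$ flips have $|\xi_{ui}-X_{ui}|>\tau$. An entry with $|\xi_{ui}-X_{ui}|\le\tau$ must be active, and each active entry has this property with probability at most $2\tau$. Hence
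\[
\varepsilon_0\le\frac{\Delta^2}{\tau^2}+\frac{4\tau}\theta\lesssim\Delta^{2/3}\lesssim(e/n)^{1/3}.
\]
The same count shows that $\E K/(nN)\lesssim\Delta^{2/3}$.

\emph{Second bound.} We may assume $1+e/n\le\Lambda^{1/4}$, since otherwise the claim holds with $C=4$. Flipping an inactive entry requires a change of more than $\theta/2$, so there are at most $4\Delta^2nN/\theta^2$ such flips.

Now let $\tau=\Lambda^{-1/8}$. For an active entry, let $I_{ui}(z)$ be the closed interval with endpoints $X_{ui}$ and $z$, and define
\[
\psi_{ui}(z)=\max\big\{0,\ 1-\operatorname{dist}(\xi_{ui},I_{ui}(z))/\tau\big\}.
\]
These random functions are independent and $(1/\tau)$-Lipschitz. A flip forces $\psi_{ui}(X'_{ui})=1$. Since $\xi_{ui}$ has density at most $1$, we have $\E\psi_{ui}(z)\le|z-X_{ui}|+\tau$. By Cauchy--Schwarz and Lemma~\ref{lem:frac}, for every attainable $X'$ these means sum to at most $nN(\Delta\sqrt{2/\theta}+2\tau/\theta)$.

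Apply~\eqref{eq:symm}, and then Lemma~\ref{lem:rad} with signs on the active entries. This gives
\[
\varepsilon_0\lesssim\Delta^2+\Delta+\tau+\frac{1+e/n}{\tau\sqrt\Lambda}\lesssim\Delta+\Lambda^{-1/8}\lesssim\frac{\ln(2+e/n)}{\ln\Lambda}.
\]
The last step uses~\eqref{eq:Delta} and $\Lambda^{-1/8}\le8/\ln\Lambda$.

\para{Proof of part (b)}
We first compare $X$ and $Z$ on the validation ratings. Since $V=S_t+R_t$,
\[
\ip V{Z-X_t}=\ip{S_t}{Z-X_t}+\ip{R_t}Z-\ip{R_t}{X_t}.
\]
The matrix $X_t$ maximizes $\ip{S_t}Q-\frac\lambda2\|Q\|^2$ over $Q\in P^\U$, so the first term is at most $\lambda nN/2$. The second is at most $g(R_t)\le\mu_0=\lambda nN$. For the third, $\|R_t\|\le\|Y_t\|$ gives
\[
\|Y_{t+1}\|^2\le\|Y_t\|^2+2\lambda\ip{R_t}{X_t}+\lambda^2nN.
\]
Summing over $t$ and using $\|V\|^2\le nL/(9\lambda^2)$, we get
\[
-\frac1T\sum_t\ip{R_t}{X_t}\le\frac{\|V\|^2}{2\lambda T}+\frac{\lambda nN}2\le\lambda nN.
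\]
Thus $\ip V{Z-X}\le3\lambda nN$.

Next we pass to the test ratings. Condition on the set of fit ratings and on $Z$. Each remaining rating is independently a validation rating with probability $3\lambda/(1+3\lambda)$, and a test rating otherwise. No row of $V$ is truncated. The entries of $\eta=V-H$ are therefore independent and centered. They are bounded by $1/(3\lambda)$ in absolute value, and they are supported on a fixed set of at most $L$ entries per row.

It follows that $\E\ip\eta Z=0$. Inequality~\eqref{eq:symm} with $\psi_{ui}(x)=\eta_{ui}x$, together with Lemma~\ref{lem:rad} for $e=0$, gives $\E\ip\eta X\lesssim nN/\sqrt\Lambda$. This step is valid although $X$ depends on $\eta$, because the supremum in that lemma ranges over all $V$. Hence
\[
\E\Prec(X)\ge\E\Prec(Z)-3\lambda-C/\sqrt\Lambda.
\]

Finally we round. Given $X$, item $i$ is marked for $u$ with probability $\max\{0,X_{ui}-\theta\}$. The expected number of marked test items is thus at least $\ip{H_u}{X_u}-\theta L=\ip{H_u}{X_u}-\lambda N$. The number of all marked items has mean and variance at most $N$, so its expected excess over $N$ is at most $\sqrt N$. At most that excess of marked test items is left off the list. Rounding therefore costs at most $\lambda+1/\sqrt N\le\lambda+1/\Lambda$ in precision.\qed

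\section{Proofs of Corollaries~\ref{cor:any} and~\ref{cor:rank}}\label{app:cor}

\para{Corollary~\ref{cor:any}}
Property~\eqref{eq:gauge} and the benchmark inequality are immediate from the definition of $g$. By choosing a sign for each user, we can write $g(\sigma)$ as the maximum of $2^n|\F|$ sums, each of at most $nN$ independent signs. The expected maximum of $a$ such sums is at most $\sqrt{2nN\ln a}$ (Massart's lemma~\cite[Chapter~26]{ssbd}). So we may take $\nu=\sqrt{2nN(n+\ln|\F|)}$, and then $nN/\nu\le\sqrt N$.\qed

\para{Corollary~\ref{cor:rank}}
Deleting rows does not increase the operator norm, and deleting zero rows preserves it. This gives~\eqref{eq:gauge}.

Suppose that an $n\times m$ matrix has independent signs on at most $v$ fixed entries of each row and column, and zeros elsewhere. Its expected operator norm is at most $\sqrt{2v\ln(n+m)}$~\cite[Theorem~4.1.1]{tropp}. Applying this to $\sigma^\circ$ with $v=n+2L/\lambda$ gives the stated $\Lambda^2$, which is at most $N$.

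Each row of $B$ sums to at most $N+L\le2L$. Hence $\|B\|^2\le2nL$, and the nuclear norm of $B$ is at most $\sqrt{2qnL}$. It follows that $\ip R{B^\circ}=\ip{R^\circ}B\le g(R)$.

MORE computes $TJ$ projections onto gauge balls. Each is a semidefinite program that a deterministic solver can handle to Frobenius accuracy $1$ in polynomial time. Projections onto $P$ are computed exactly by sorting. By the nonexpansiveness used in Lemma~\ref{lem:frac}, the solver's errors move $X$ by at most $T/\lambda$. They add $\lesssim1/\sqrt{nN}$ to $\Delta$, and $\lesssim\sqrt{nN}$ both to the bound in Lemma~\ref{lem:rad} and to $\ip V{Z-X}$. These terms are absorbed in $C$. For $e=0$ the two runs coincide.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:law}}\label{app:lower}

All populations below have independent splits and distinct random identifiers from the pool. For a distribution $\mathcal D$ of populations of $n$ users, let $\Phi(\mathcal D)$ be the expected precision of the system without attack. Put $a_0=\lfloor\log_2(1+e/n)\rfloor\ge1$.

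\para{A coupling step}
Let $1\le a\le a_0$. Suppose that a random population of $2^an$ users has two random subsets $\U_1,\U_2$ of size $n$, with laws $\mathcal D$ and $\mathcal D'$. Suppose also that, given the population, each user lies in each subset with probability $2^{-a}$. We claim that
\begin{equation}\label{eq:step}
|\Phi(\mathcal D)-\Phi(\mathcal D')|\le2\varepsilon.
\end{equation}
Run the system on the whole population with an independent seed, and let $\Phi_*$ be its expected precision over all $2^an$ users. By the equal inclusion probabilities, the expected precision of this run over $\U_1$ is also $\Phi_*$. But the run is an attack on $\U_1$ with $(2^a-1)n\le e$ fake users. Robustness gives $|\Phi(\mathcal D)-\Phi_*|\le\varepsilon$. The same holds for $\U_2$, which proves~\eqref{eq:step}.

\para{The two endpoints}
The planted distribution has $\Phi\ge1/8$ by assumption. In the \emph{independent} distribution, each topic has $2^\ell$ users, and all tastes are independent and uniform. Given the topics and all training ratings, an unrated item is then a test item with probability at most $1/16$. So this distribution has $\Phi\le1/16$. We connect the two endpoints in two ways.

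\para{Shrinking communities}
In $\mathcal D_j$, the $2^\ell$ users of each topic form communities of size $2^j$, and each community has an independent uniform taste. Thus $\mathcal D_\ell$ is planted and $\mathcal D_0$ is independent.

For $a\le j$, form a population with $2^{\ell+a-j}$ such communities of size $2^j$ in each topic. Let $\U_1$ take $2^{\ell-j}$ random communities from each topic. Let $\U_2$ take $2^{j-a}$ random members from every community. Their laws are $\mathcal D_j$ and $\mathcal D_{j-a}$. The endpoints are therefore $\lceil\ell/a_0\rceil$ coupling steps apart.

\para{Personalizing bits}
In $\mathcal D'_j$, the first $j$ bits of each taste are drawn independently for each user, and the remaining bits are drawn once per topic. Thus $\mathcal D'_0$ is planted and $\mathcal D'_{4N}$ is independent.

For $j+a\le4N$, arrange the users of each topic in an array with $2^\ell$ columns and one row for each $w\in\{0,1\}^a$. A taste in row $w$ consists of $j$ personal uniform bits, then $w$, then a uniform suffix shared by the topic. Let $\U_1$ take one random row from each array. Let $\U_2$ take one random user from every column. All these choices are independent and uniform. The two laws are $\mathcal D'_j$ and $\mathcal D'_{j+a}$, so the endpoints are also $\lceil4N/a_0\rceil$ steps apart.

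Summing~\eqref{eq:step} along the shorter chain gives
\[
\frac1{16}\le2\varepsilon\Big\lceil\frac{\min\{\ell,4N\}}{a_0}\Big\rceil\le4\varepsilon\max\Big\{1,\ \frac{\min\{\ell,4N\}}{a_0}\Big\}.
\]
This proves Theorem~\ref{thm:lower}.\qed

\para{Corollary~\ref{cor:law}}
The lower bound follows from Theorem~\ref{thm:lower} and $a_0\ge\frac12\log_2(1+e/n)$.

For the upper bound, take $L=N$ and $\lambda=1/64$, so that $C$ is an absolute constant. Let $\F$ have one model for each assignment of tastes to topics. The model reads the topic from the user's first fit rating and returns the $N$ items of that topic's taste. It returns nothing if there is no fit rating. Then $\ln|\F|\le3qN$, and Corollary~\ref{cor:any} gives $\Lambda^2\ge\frac14\min\{N,n/(3q)\}$. Hence $\ln\Lambda=\Omega(\ln(n/q))$.

A planted user has no fit rating with probability at most $2^{-N}$, so the true model has expected precision at least $1/4-2^{-N}$. By Theorem~\ref{thm:main}(b), MORE has expected precision at least $3/16-2^{-N}-C/\sqrt\Lambda$, which exceeds $1/8$ when $n/q$ is large. Theorem~\ref{thm:main}(a) gives the stated rate.

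If $q=1$ and $n^c\le N\le n$, use Corollary~\ref{cor:rank} instead. It gives $\Lambda^2=\Omega(N/\ln n)$, so $\ln\Lambda=\Omega(\ln n)$. The complete planted matrix $B$ has rank one, and $B^\circ$ has expected precision $1/4$. The same argument applies.\qed

\section{Proof of Theorem~\ref{thm:peruser}}\label{app:peruser}

Fix a user $u$ and condition on the topic and training ratings of $u$. The true taste is uniform on the slots where $u$ has a test rating. The attacker draws $p-1$ further tastes independently from this same conditional distribution. For each of them, it creates $n/q-1$ users of the topic of $u$, with fresh splits and random unused identifiers. This takes at most $e$ fake users.

The other genuine users of this topic and the $p-1$ fake groups are exchangeable, together with their tastes. The input to the system does not indicate which group is genuine. The list $\T(M',u)$ therefore has the same expected number of test hits under each of the $p$ tastes.

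For an item $i$ in a test slot of $u$, let $\varphi_i$ be the fraction of the $p$ tastes that select it. It has mean $1/16$ and variance at most $1/(16p)$. There are $16|\mathcal E_u|$ such items, and $\E|\mathcal E_u|=N/4$. With both sums restricted to these items,
\[
\E|\T(M',u)\cap\mathcal E_u|=\E\sum_{i\in\T(M',u)}\varphi_i
\le\frac N{16}+\E\sum_i\Big|\varphi_i-\frac1{16}\Big|\le\frac N{16}+\frac N{\sqrt p}.
\]
The worst attack on $u$ leaves no more hits than this random attack. Averaging over $u$ proves the theorem.\qed

\end{document}
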